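# The Wake-Up Ratio of the Euclidean Plane is $1+2\sqrt2$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Freeze-Tag Problem (FTP), one awake robot must wake $n$ asleep robots by visiting them, and every robot that has been woken can help. We consider FTP in $(\mathbb R^2,l_2)$, with robots of unit speed that all start within distance $r$ of the awake one. We prove that a makespan of at most $(1+2\sqrt2)r\approx3.8284r$ can always be achieved. This improves the bound $5.4162r$ of Alipour et al. (AAMAS'25) and the best published bound, $4.31r$ (CCCG'25). The constant is optimal, and the result confirms the Euclidean case of a conjecture of Bonichon et al. (DISC'24).

Our main tool applies to every compact convex region of the plane. Two robots that start together on its boundary can wake all the robots in it within half its perimeter plus one third of the square root of its area.

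## 1 Introduction

Arkin et al. [4] introduced the Freeze-Tag Problem as a model for activating a swarm of robots. At first one robot is awake and $n$ robots are asleep. Awake robots move at unit speed, and an asleep robot wakes up when an awake one reaches it. The time at which the last robot wakes up is the *makespan*. In the Euclidean plane, minimizing the makespan is NP-hard [1] and admits a polynomial-time approximation scheme [4].

A solution can be described by a *wake-up tree*. Its root is the initially awake robot and has one child, every other robot has at most two children, and the makespan is the weighted depth. The *wake-up ratio* $\gamma_{(\mathbb R^2,l_2)}$ is the supremum of the optimal makespan over all finite instances in the unit disk with the awake robot at the center $O$. By scaling, an instance of radius $r$ has optimal makespan at most $\gamma_{(\mathbb R^2,l_2)}\,r$.

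Bonichon, Casteigts, Gavoille and Hanusse [5] proved that the corresponding ratio for the $l_1$ norm is $5$. They conjectured that in every normed plane the worst case has four asleep robots. For the Euclidean norm, this says that $\gamma_{(\mathbb R^2,l_2)}=1+2\sqrt2$.

The Euclidean upper bound went from about $10.1$ [8] to $5\sqrt2$ [5]. Alipour, Baghestani, Mirzaei and Sahraei [3] lowered it to $5.4162$ with their Arc-Strategy and Ring-Strategy. Concurrently, Bonichon, Gavoille, Hanusse and Odak [7] obtained $4.63$. They also proved the conjectured bound for robots in convex position, for $n\le7$, and for $n\ge281$. Alipour, Ahadi and Baghestani [2] then reached $4.31$ with a computer-assisted analysis, and the recent paper [6] lists this as the best known bound.

## 2 Our Results

We determine the wake-up ratio of the Euclidean plane.

**Theorem 1.** *In the unit $l_2$-disk, any finite set of asleep robots can be woken within time $1+2\sqrt2$ by a robot that starts at the center. This is optimal, so $\gamma_{(\mathbb R^2,l_2)}=1+2\sqrt2$.*

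The proof is in Section 4. It rests on a bound for convex regions. For a compact convex set $K\subset\mathbb R^2$, put
$$\Phi(K)=\tfrac12\operatorname{per}(K)+\tfrac13\sqrt{\operatorname{area}(K)},$$
where the perimeter of a line segment is twice its length. Note that $\Phi$ is monotone under inclusion.

**Theorem 2.** *Two awake robots at the same boundary point of a compact convex set $K\subset\mathbb R^2$ can wake any finite set of robots in $K$ within time $\Phi(K)$.*

We prove this theorem in Section 3.

Several ingredients of the proof of Theorem 1 come from earlier work. As in [3, 7], we usually wake the robot nearest to $O$ first and then sweep two half-rings by angle. Sweeping a sector outwards appears in [3, 5]. Choosing angles to equalize finishing times, and testing whether the sector opposite the first robot is empty, appear in [2]. Starting opposite an empty sector, and sending one robot ahead to a more distant arc, appear in the algorithm of [6] for convex position.

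The main new ingredient is Theorem 2. It makes these sweeps cheap enough to reach the exact constant for arbitrary positions. The proof is self-contained and treats all $n$ at once. Its numerical steps are evaluations of elementary functions at a few stated points, and can be checked with a calculator.

Theorem 1 also bears on the variant in which every robot must return to its initial position. By [6, Theorem 5], a solution of makespan $t$ for a unit-disk instance yields a solution with return of makespan less than $t+1.9583$. So the upper bound for that variant drops from $6.269$ to $5.787$.

## 3 FTP in a convex region

We write $|pq|$ for the Euclidean distance. Several robots may share a position.

### 3.1 Two lemmas

The first lemma describes what remains after a robot moves to the nearest vertex of the convex hull of its targets.

**Lemma 3.** *Let $K$ be compact and convex with nonempty interior, and let $z$ be a boundary point where the interior angle is less than $\pi$. Let $S\subset K\setminus\{z\}$ be finite and nonempty, and let $s$ be the distance from $z$ to the nearest vertex of $\operatorname{conv}S$.*

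*Follow $\partial K$ from $z$ in both directions, and let $u$ and $v$ be the first points at distance $s$ from $z$. Put $\theta=\angle uzv$. Let $K'\subseteq K$ be bounded by $zu$, $zv$ and the arc of $\partial K$ from $u$ to $v$ that avoids $z$. Then*
$$s+\Phi(\operatorname{conv}S)\le \tfrac12\operatorname{per}(K')+s\sin\tfrac\theta2+\tfrac13\sqrt{\operatorname{area}(K')-\tfrac12s^2\sin\theta}.\tag{1}$$

*Proof.* The set $K$ consists of the triangle $zuv$ and three possibly degenerate caps, one on each side of the triangle. Apart from $u$ and $v$, the triangle and the caps on $zu$ and $zv$ lie in the open disk of radius $s$ about $z$. So the cap $X$ on $uv$ contains every vertex of $\operatorname{conv}S$. Since $X$ is convex, $\Phi(\operatorname{conv}S)\le\Phi(X)$. Finally,
$$\operatorname{per}(X)=\operatorname{per}(K')-2s+2s\sin\tfrac\theta2,\qquad \operatorname{area}(X)=\operatorname{area}(K')-\tfrac12s^2\sin\theta.\qquad\square$$

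The second lemma will show that the decrease in the area term pays for the detour caused by such a move.

**Lemma 4.** *Let $zub$ be a nondegenerate triangle with $|zb|>|zu|$, and let $v$ be the point of $zb$ with $|zv|=|zu|$. Put $\tau=\operatorname{area}(zuv)$ and $d=\frac12(|uv|+|vb|-|ub|)$. Then every $A\ge\operatorname{area}(zub)$ satisfies*
$$3d\le\sqrt{2A}-\sqrt{A-\tau}.$$

*Proof.* Scale so that $|zu|=1$. Put $y=|vb|$ and $\sigma=\sin(\frac12\angle uzb)$. Then $\tau=\sigma\sqrt{1-\sigma^2}$ and $A\ge(1+y)\tau$.

The function $\sqrt{2A}-\sqrt{A-\tau}$ has its minimum $\sqrt\tau$ at $A=2\tau$ and increases afterwards. So it is at least $m(y)\sqrt\tau$, where $m(y)=1$ for $y\le1$ and $m(y)=\sqrt{2y+2}-\sqrt y$ for $y\ge1$. The function $m$ is nondecreasing. It suffices to show that $m(y)\sqrt\tau/d\ge3$.

We have $|uv|=2\sigma$ and $|ub|^2=y^2+4\sigma^2(1+y)\ge(y+2\sigma^2)^2$. Hence
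$$d=\frac{2\sigma(1-\sigma)y}{2\sigma+y+|ub|}\le\frac{\sigma(1-\sigma)}{1+(\sigma+\sigma^2)/y}.$$
Put $Q=(1+\sigma)^{1/4}(1-\sigma)^{-3/4}$, $R=(\sigma+\sigma^2)Q$ and $j=\min\{1/y,1/2\}$. The last inequality gives $\sqrt\tau/d\ge(Q+jR)/\sqrt\sigma$.

On $(0,1)$ the function $Q$ is increasing and log-convex, so both $Q$ and $R$ are convex. Their tangents at $\sigma=0.28$ give
$$Q\ge0.889+1.683\sigma,\qquad R\ge2.726\sigma-0.276.$$
By the AM–GM inequality,
$$\frac{\sqrt\tau}{d}\ge2\sqrt{(0.889-0.276j)(1.683+2.726j)}\ge2\sqrt{1.496+1.58j}.$$
For the second step, the product is concave in $j$, so it is enough to check $j=0$ and $j=1/2$.

If $y\le2$, the right side is $2\sqrt{2.286}>3$ and we are done. Suppose $y\ge2$. Since $2\sqrt{1.496}\cdot1.228>3$, it suffices to show that $m(y)\sqrt{1+1/y}\ge1.228$.

For $y\ge5$ this follows from $m(5)>1.228$. For $2\le y\le5$,
$$m(y)\sqrt{1+1/y}=\frac{\sqrt2\,(y+1)}{\sqrt y}-\sqrt{y+1}\ \ge\ \frac{\sqrt2\,(y+1)}{\sqrt y}-\frac{y+5}4.$$
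The last expression equals $1.25$ at $y=2$. Its derivative has the sign of $8(y-1)^2-y^3=(y-2)(6y-y^2-4)$, which is nonnegative on $[2,5]$. $\square$

### 3.2 Chord-Strategy

Two awake robots are at $z\in\partial K$, and any asleep robots at $z$ are woken at once. If $K$ is a segment or a point, the two robots walk to its ends, which takes time at most $\Phi(K)$. Otherwise they proceed as follows.

- A chord $zb$ divides $K$ into parts $K_1,K_2$, and divides $\partial K$ into arcs of lengths $\ell_1,\ell_2$. Put $F_i=\ell_i+\frac13\sqrt{2\operatorname{area}(K_i)}$. Choose $b$ so that $F_1=F_2$. This is possible by continuity, as $b$ runs around $\partial K$.
- Each robot takes one part, and asleep robots on the chord are assigned to $K_1$. Let $S_i$ be the set assigned to $K_i$. If $S_i$ is nonempty, the robot moves to the nearest vertex of $\operatorname{conv}S_i$ and wakes the robot there.
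- The two robots at that vertex apply the same strategy to $\operatorname{conv}S_i$.

*Proof of Theorem 2.* We use induction on the number of asleep robots. By concavity of the square root,
$$F_1=F_2=\tfrac12(F_1+F_2)\le\Phi(K).$$
If the chord lay in $\partial K$, the degenerate part would have the strictly smaller $F_i$. So the chord meets the interior of $K$, and both parts have an angle less than $\pi$ at $z$.

Apply Lemma 3 to $K_i$ and $S_i$, and let $v$ be the point found by starting along the chord. By induction, $S_i$ is awake within the time on the right side of (1). We show that this is at most $F_i$. Put $L=\frac12(\operatorname{per}(K')+|uv|)$, which is the sum of the first two terms in (1).

**Case 1: $s\ge|zb|$.** Both $u$ and $v$ lie on the arc of length $\ell_i$. Thus $L\le s+\operatorname{arc}(u,v)\le\ell_i$. The last term of (1) is at most $\frac13\sqrt{\operatorname{area}(K_i)}$, so the total is at most $F_i$.

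**Case 2: $s<|zb|$.** Now $v$ lies on the chord, and $K'$ contains the triangle $zub$. With $d$ and $\tau$ as in Lemma 4,
$$L=s+\operatorname{arc}(u,b)+\tfrac12\big(|uv|+|vb|-\operatorname{arc}(u,b)\big)\le\ell_i+d.$$
Lemma 4 gives $d+\frac13\sqrt{\operatorname{area}(K')-\tau}\le\frac13\sqrt{2\operatorname{area}(K')}$. So the total is again at most $F_i$. $\square$

## 4 FTP in $(\mathbb R^2,l_2)$

Put $T=1+2\sqrt2>3.8284$. Let $p_0$ be the awake robot and let $p_1$ be an asleep robot nearest to $O$. Put $\rho=|Op_1|$ and $h=1-\rho$. All asleep robots lie in the ring with radii $\rho$ and $1$. We use polar coordinates in which $p_1=(\rho,0)$.

We first develop bounds for parts of this ring. We then give a strategy for each of three ranges of $\rho$.

### 4.1 Distances and crowns

Let $D(r,r',x)=\sqrt{r^2+r'^2-2rr'\cos x}$ be the distance between two points with radii $r,r'\le1$ whose angles differ by $x$. For fixed $x$, it is convex in $(r,r')$, $1$-Lipschitz in each radius, and nondecreasing in the larger radius. With $d=|r-r'|$ we have $rr'\le1-d$, and so
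$$D(r,r',x)^2\le d^2+(1-d)\big(2\sin\tfrac x2\big)^2.\tag{2}$$

For $k\ge0$, define $g_k(r)=\sqrt{r^2-k^2}-k\arccos(k/r)$ if $r>k$, and $g_k(r)=0$ otherwise. This function is nondecreasing in $r$. Put
$$E_k=2g_k(1),\qquad M_k=\max\{h,E_k\}.$$

**Lemma 5.** *Let $r\le r'\le1$, and let $F(x)=D(r,r',x)-kx$ on $[0,2\pi]$. If $k\ge r$, then $F$ is nonincreasing. If $k<r$, then $F$ decreases on a possibly empty initial interval, increases up to $x^*=\arccos(k/r)+\arccos(k/r')$, and then decreases. In this case $F(x^*)=g_k(r)+g_k(r')$.*

*Proof.* On $(0,\pi)$, the derivative $\partial D/\partial x=rr'\sin x/D$ is the distance from $O$ to the line through the two points. It increases to $r$, which it reaches at $x=\arccos(r/r')$, and then decreases to $0$. On $[\pi,2\pi]$, the function $D$ is nonincreasing.

While the derivative is decreasing, the foot of the perpendicular from $O$ lies between the two points. When this perpendicular has length $k$, the two right triangles it forms give $x^*$ and $F(x^*)$. $\square$

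In particular, $F(x)\le\max\{F(x_0),E_k\}$ whenever $x\ge x_0$. Taking $x_0=0$, any two points $p,q$ of the ring whose angles differ by $x\ge0$ satisfy
$$|pq|\le kx+M_k.\tag{3}$$

Following [7], a *crown* of angle $\delta$ is the part of the ring inside a sector of angle $\delta$. Its *width* is $h$, and its *sides* are its two radial boundary segments. Let $\delta\le\pi$ and $t=\delta/2$. The sides lie on the boundary of the convex hull of the crown, and the value of $\Phi$ on that hull is
$$\Phi_\rho(\delta)=t+h+\rho\sin t+\tfrac13\sqrt{t-\rho^2\sin t\cos t}.\tag{4}$$

Call a pair $(a,B)$ *valid* if, for every $\delta\le2\pi$, two robots at any one point of a side of a crown of angle $\delta$ can wake all the robots in it within time $a\delta+B$.

**Lemma 6.**

1. *For every $h\in[0,1]$ and $\delta\le\pi$, we have $\Phi_\rho(\delta)\le1.08\delta+h+0.032$. Moreover, the pair $(1.08,\ h+0.032)$ is valid.*
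2. *If $0.2\le h\le0.5$ and $\delta\le\pi$, then*
$$\Phi_\rho(\delta)\le0.8\delta+0.492+0.35h\quad\text{and}\quad\Phi_\rho(\delta)\le0.9\delta+0.202+0.82h.$$

*Proof.* (1) We must show that the last two terms of (4) add up to at most $1.16t+0.032$.

First let $t\le0.5$. By Cauchy–Schwarz, their sum is at most $\sqrt{t(\tan t+1/9)}$. If $\tan t\le ct$, it therefore suffices that
$$(1.3456-c)t^2-0.036872\,t+0.001024\ge0.$$
For $t\le0.2$, take $c=1.0136$; the discriminant is negative. For $0.2\le t\le0.5$, take $c=1.1$; the first two terms already have a positive sum.

Now let $t\ge0.5$. We use $\sqrt A\le A+\frac14$. The resulting bound is nondecreasing in $\rho$, so the sum is at most
$$\psi(t)=\sin t+\tfrac13(t-\sin t\cos t)+\tfrac1{12}.$$
We have $\psi(0.5)<0.59$ and $\psi'(t)=\cos t+\frac23\sin^2t\le\frac{25}{24}$. Hence $\psi(t)\le1.16t+0.032$ for all $t\ge0.5$.

Theorem 2 now gives validity for $\delta\le\pi$. If $\delta>\pi$, the robots first walk at most $h$ to the outer end of their side. The crown lies in the convex hull of its outer arc, on which $\Phi\le t+\psi(t)$. So the same bound holds.

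(2) Let $(a,c)$ be $(0.8,\frac15)$ or $(0.9,\frac14)$. The inequalities $\frac13\sqrt A\le cA+\frac1{36c}$ and $\rho^2\ge1.6\rho-0.64$ give
$$\Phi_\rho(\delta)-a\delta\le(1+c-2a)t+\rho\sin t-c(1.6\rho-0.64)\sin t\cos t+h+\tfrac1{36c}.$$
The right side is affine in $\rho$, so it suffices to check $\rho=0.8$ and $\rho=0.5$. For these values it is concave in $t\in[0,\pi/2]$, and its derivative is quadratic in $\cos t$. Its maxima, rounded up, are as follows.

| $a$ | $\rho=0.8$ | $\rho=0.5$ |
|---|---|---|
| $0.8$ | $0.562$, at $\cos t\approx0.3882$ | $0.667$, at $\cos t\approx0.8226$ |
| $0.9$ | $0.366$, at $\cos t\approx0.6637$ | $0.612$, at $t=0$ |

These are the claimed constant terms at $h=0.2$ and $h=0.5$. $\square$

### 4.2 Split-Strategy

Suppose two awake robots are at a point $p$. Measure signed angles from $p$, and suppose that the robots to be woken have angles at most $\delta$. For a parameter $\Delta\in[0,\delta]$, the *far robot* takes those with angles in $[\delta-\Delta,\delta]$, and the *near robot* takes the rest.

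**Lemma 7.** *Let $a,m>0$. Suppose that for every $\Delta\in[0,\delta]$:*

- *the near robot can wake any subset of the robots with angles at most $\delta-\Delta$ within time $a(\delta-\Delta)+c_1$;*
- *the far robot can wake its set within time $k\delta+m\Delta+c_2$.*

*Put $w=m/(a+m)$ and $V=w(a\delta+c_1)+(1-w)(k\delta+c_2)$. Then all the robots can be woken within time $\max\{V,c_1\}$, and within time $V$ if no angle is negative.*

*Proof.* For every $\Delta$, the average of the two bounds with weights $w$ and $1-w$ equals $V$. If the near bound at $\Delta=0$ is at most $V$, give all the robots to the near robot.

Otherwise the far bound at $\Delta=0$ is less than $V$. Choose the largest $\Delta\le\delta$ for which the far bound is at most $V$. If $\Delta<\delta$, both bounds equal $V$. If $\Delta=\delta$, the near robot receives only robots with negative angles, and needs time at most $c_1$. $\square$

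**Lemma 8.** *Let $(a,B)$ be valid with $a>0$, and let $0\le k<1.08$. Put $w=(1.08-k)/(a+1.08-k)$. Then the following pair is valid:*
$$\big(wa+(1-w)k,\ \ w(B+M_a)+(1-w)(M_k+h+0.032)\big).$$

*Proof.* Each of the two robots moves to a robot of least angle in its set. There are then two awake robots on a side of a crown that contains the rest of that set.

By (3), the near robot needs time at most $a(\delta-\Delta)+B+M_a$. If the far robot first moves to angle $x\ge\delta-\Delta$, then by (3) and Lemma 6 it needs at most
$$kx+M_k+1.08(\delta-x)+h+0.032\le k\delta+(1.08-k)\Delta+M_k+h+0.032.$$
Now apply Lemma 7. $\square$

### 4.3 Our strategy for $\rho\le0.5$

The robot $p_0$ wakes $p_1$. Each of the two takes one of the halves of the disk bounded by the diameter through $p_1$. By symmetry, we consider the upper half and assume it contains an asleep robot.

The robot in charge moves to a robot $p=(r,\beta)$ of least angle. It arrives at time $f(r)=\rho+D(\rho,r,\beta)$.

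**Case 1: $\beta\ge0.4$.** Apply Theorem 2 to the hull of the remaining crown. By (4), with $t=(\pi-\beta)/2$, the makespan is at most
$$1+D(\rho,1,\beta)+t+\rho\sin t+\tfrac13\sqrt t.$$
This is nonincreasing in $\beta$, because $\partial D/\partial\beta\le\rho\le\frac12$. It is also convex in $\rho$. At $\beta=0.4$, it is less than $3.762$ for $\rho=0$ and less than $3.825$ for $\rho=0.5$.

In the other two cases $\beta<0.4$. Then $f(0.72)\le0.5+D(0.5,0.72,0.4)<0.8245$. Also, for $r\ge\rho$, the function $f(r)$ is nondecreasing and $f(r)-r$ is nonincreasing.

**Case 2: $\beta<0.4$ and $r\le0.72$.** Apply Theorem 2 to the sector of the disk with angles in $[\beta,\pi]$. The makespan is at most
$$0.8245+1+\tfrac\pi2+\tfrac13\sqrt{\pi/2}<3.814.$$

**Case 3: $\beta<0.4$ and $r>0.72$.** Both robots at $p$ move radially to $z=(1,\beta)$. They arrive at time
$$f(r)+1-r\le\min\{1.1045,\ 1+\beta/2\},$$
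where the second bound uses $D(\rho,r,\beta)\le\rho\beta+r-\rho$.

Put $\alpha=3\pi/4$. The chord from $z$ to $(1,\beta+\alpha)$ divides the sector with angles in $[\beta,\pi]$ into a circular segment $K_1$ and a convex set $K_2$. Each robot takes one part, moves to the nearest vertex of the hull of its asleep robots, and applies Theorem 2. The time it needs is bounded by (1). Write $\varphi=s\sin(\theta/2)$, so that $\frac12s^2\sin\theta=\varphi^2\cot(\theta/2)$.

The set $K_1$ has half-perimeter less than $2.102$, area less than $0.825$, and angle $3\pi/8$ at $z$. Thus $\cot(\theta/2)>1.49$. Let $u$ be the point of Lemma 3 on the circular arc, at central angle $x$ from $z$. Then $s\le x$ and $\theta=(\alpha-x)/2$, so $\varphi\le x(\alpha-x)/4<0.347$. The time for $K_1$ is at most
$$2.102+\varphi+\tfrac13\sqrt{0.825-1.49\varphi^2}<2.717,$$
because the left side increases on $[0,0.347]$. So this part is finished by time $3.822$.

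The set $K_2$ has half-perimeter $1+\sin\frac{3\pi}8+\frac\pi8-\frac\beta2<2.317-\frac\beta2$, area less than $0.7463$, and angle $\pi/8$ at $z$. By Cauchy–Schwarz, the last two terms of (1) add up to at most
$$\sqrt{0.7463\big(\tan\tfrac\pi{16}+\tfrac19\big)}<0.482.$$
So this part is finished by time $3.799$.

In all three cases the makespan is less than $T$.

### 4.4 Our strategy for $0.5\le\rho\le0.8$

Again $p_0$ wakes $p_1$, and we consider the upper half. This time the robot in charge moves to the robot $p=(r,\beta)$ of that half that minimizes *the sum of angle and radius*. This choice prevents a steep inward move right after $p$.

The two robots at $p$ use the Split-Strategy with $\delta=\pi-\beta$ and the following parameters.

| | $a$ | $k$ | $B$ | $\omega$ |
|---|---|---|---|---|
| $0\le\beta\le0.6$ | $0.8$ | $0$ | $0.492+0.35h$ | $0.143+0.14h$ |
| $0.6\le\beta\le\pi$ | $0.9$ | $0.43$ | $0.202+0.82h$ | $0.015+0.37h$ |

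In both rows,
$$E_a\le\omega\qquad\text{and}\qquad d\sqrt{2-d}-ad\le\omega\quad\text{for }0\le d\le h.\tag{5}$$
The first inequality follows from $E_{0.8}<0.171$ and $E_{0.9}<0.06$. For the second, bound the concave left side by its tangent, at $d=0.5$ in the first row and at $d=0.2$ in the second. Define
$$\Omega=\max\{\omega,\ (\sqrt2+a)(1-r)\},\qquad N=\max_{0\le x\le\pi}\big(D(\rho,r,x)-kx\big).$$

**The near robot** moves to a robot $q=(r_q,\beta+x)$ of least angle in its set. The choice of $p$ gives $x\ge r-r_q$. We claim that $|pq|-ax\le\Omega$.

- If $x<0$, then $|x|\le r_q-r\le1-r$. So $|pq|-ax\le(\sqrt2+a)(1-r)$ by (2).
- If $x\ge0$ and $r_q\ge r$, Lemma 5 gives $|pq|-ax\le\max\{1-r,E_a\}$.
- If $d=r-r_q>0$, then $x\ge d$. Lemma 5 with $x_0=d$, together with (2) and (5), gives $|pq|-ax\le\omega$.

This proves the claim. The rest of the set lies in a crown of angle $\delta-\Delta-x\le\pi$ with $q$ on a side. By Theorem 2 and Lemma 6, the near robot needs time at most $a(\delta-\Delta)+B+\Omega$.

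**The far robot** moves to a robot $q$ of its set whose projection $y$ onto the bisector of the far sector is smallest. Put $r'=y/\cos(\Delta/2)$ if $y<\cos(\Delta/2)$, and $r'=1$ otherwise. Then $\rho\le|Oq|\le r'$, and hence $|pq|\le k\delta+N+r'-\rho$.

The point $q$ is on the boundary of the hull of the far set. That hull lies in the hull of a crown with angle $\Delta$ and inner radius $r'$. By Theorem 2 and Lemma 6, the far robot needs time at most
$$|pq|+1.08\Delta+(1-r')+0.032\le k\delta+1.08\Delta+N+h+0.032.$$

**The makespan.** Put
$$w=\frac{1.08}{a+1.08},\qquad a'=wa+(1-w)k,\qquad G=\max_\beta\big(D(\rho,r,\beta)-a'\beta\big),$$
where $\beta$ ranges over the interval of the row in use. By Lemma 7, the makespan is at most the larger of $U=2\rho+r+B+\Omega$ and
$$W=\rho+G+a'\pi+w(B+\Omega)+(1-w)(N+h+0.032).$$

For each row, $U$ and $W$ are convex functions of $(\rho,r)$ on the trapezoid $0.5\le\rho\le0.8$, $\rho\le r\le1$. So it suffices to evaluate them at its four vertices. Lemma 5 gives $N$ and $G$. We have $a'\approx0.459574$ when $a=0.8$, and $a'\approx0.686364$ when $a=0.9$. The entries below are rounded up.

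| $a$ | $(\rho,r)$ | $B$ | $\Omega$ | $N$ | $G$ | $W$ |
|---|---|---|---|---|---|---|
| 0.8 | (0.8, 1) | 0.562 | 0.171 | 1.8 | 0.2895 | 3.820 |
| 0.8 | (0.8, 0.8) | 0.562 | 0.4429 | 1.6 | 0.1971 | 3.798 |
| 0.8 | (0.5, 1) | 0.667 | 0.213 | 1.5 | 0.5 | 3.815 |
| 0.8 | (0.5, 0.5) | 0.667 | 1.1072 | 1 | 0.0198 | 3.635 |
| 0.9 | (0.8, 1) | 0.366 | 0.089 | 0.6618 | 0.2091 | 3.820 |
| 0.9 | (0.8, 0.8) | 0.366 | 0.4629 | 0.4864 | 0.0814 | 3.817 |
| 0.9 | (0.5, 1) | 0.612 | 0.2 | 0.5 | 0.2399 | 3.809 |
| 0.9 | (0.5, 0.5) | 0.612 | 1.1572 | 0.0498 | −0.1162 | 3.770 |

In every line $U<3.41$ as well. So the makespan is less than $T$.

### 4.5 Our strategy for $\rho\ge0.8$

This range contains the extremal instance, and here we do not always wake $p_1$ first. Throughout, $h\le0.2$.

Apply Lemma 8 to the pair $(1.08,\ h+0.032)$ with $k=0.78$. Since $M_{1.08}=h$ and $M_{0.78}\le0.2$, we obtain the valid pair
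$$P_1=(0.846,\ 0.189+1.22h).$$
Since $E_{0.846}<0.115$, we have $M_{0.846}\le0.115+0.425h\le0.2$.

Next apply Lemma 8 to $P_1$, once with $k=0.47$ and once with $k=0.68$. Using $E_{0.47}<0.74872$ and $E_{0.68}<0.34711$, we obtain the valid pairs
$$P_2=(0.6276,\ 0.581+1.271h),\qquad P_3=(0.7333,\ 0.355+1.208h).$$
Put $\varepsilon=0.13-0.49h$.

**Lemma 9.** *Let $h\le0.2$. Consider one awake robot in the ring, and measure angles from it in either direction. Let $S$ be a finite set of asleep robots in the ring, with least angle $\beta\ge0$ and all angles at most $\mu$. Then $S$ can be woken by time $T$ in each of the following situations.*

- *(a) The robot is at $p_1$ at time $\rho$, $\beta\le\pi/4$ and $\mu=\pi$.*
- *(b) The robot is at $p_1$ at time $\rho$, $\beta\le1/2$ and $\mu=\pi+\varepsilon$.*
- *(c) The robot is at $p_1$ at time $\rho$, $\beta\ge\pi/4$ and $\mu=\pi-\varepsilon$.*
- *(d) The robot is anywhere in the ring at a time at most $1$, and $\mu=\pi+\varepsilon-1/2$.*

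*Proof.* The robot moves to a robot of angle $\beta$. The two then use a valid pair $(a,B)$, namely $P_2$ in (a) and (b), and $P_3$ in (c) and (d).

In (a), (b) and (c), they finish by time $\rho+D(\rho,1,\beta)+a(\mu-\beta)+B$. In (d), by (3), they finish by time $1+E_a+a\mu+B$, since $E_{0.7333}\approx0.26333>h$.

For fixed $\beta$, these expressions are convex in $h$. So it suffices to check $h=0$ and $h=0.2$. Lemma 5 gives the worst $\beta$, and the resulting values, rounded up, are as follows.

| | $h=0$ | $h=0.2$ |
|---|---|---|
| (a) | $3.8252$, at $\beta=\pi/4$ | $3.8272$, at $\beta=\pi/4$ |
| (b) | $3.8153$, at $\beta=1/2$ | $3.8270$, at $\beta=0$ |
| (c) | $3.8268$, at $\beta=x^*$ | $3.8268$, at $\beta=x^*$ |
| (d) | $3.6508$ | $3.8205$ |

All of them are less than $T$. $\square$

We now choose the strategy. Divide the asleep robots other than $p_1$ into an upper and a lower half. In each half, measure angles from $p_1$, with values in $[0,\pi]$. Call a half *bad* if it has no robot with angle at most $\pi/4$ and has a robot with angle greater than $\pi-\varepsilon$.

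**Case 1: neither half is bad.** The robot $p_0$ wakes $p_1$, and each of them takes one half. Both finish by time $T$, by (a) or (c).

**Case 2: some asleep robot other than $p_1$ is within angle $1/2$ of $p_1$.** The robot $p_0$ wakes $p_1$. By (b), one of them covers an angle of $\pi+\varepsilon$ in the direction of that robot. By (a) or (c), the other covers the remaining angle of $\pi-\varepsilon$.

**Case 3: neither of the above.** By symmetry, assume that the upper half is bad. Then every asleep robot other than $p_1$ has counterclockwise angle in $(\pi/4,\ 2\pi-1/2)$. Moreover, some robot $b$ has angle $\beta_b\in(\pi-\varepsilon,\pi]$. The robot $p_0$ wakes $b$ first, by time $1$.

One of the two robots at $b$ continues counterclockwise. It takes the angles in $(\beta_b,\ 2\pi-1/2)$. This interval is shorter than $\pi+\varepsilon-1/2$, so (d) applies.

The other robot goes clockwise. It takes $p_1$ and the asleep robots with angles in $(\pi/4,\beta_b]$. If there are none of the latter, it reaches $p_1$ by time $3$. Otherwise it wakes the first of them in clockwise order, say $p$. The two robots at $p$ divide the remaining work as follows.

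- One moves to the next robot clockwise in this interval, if there is one, and the pair there uses $P_1$. The interval has length at most $3\pi/4$. Applying (3) to the move to $p$ and to this move, all its robots are awake by time
$$1+2M_{0.846}+0.846\cdot\tfrac{3\pi}4+0.433<3.827.$$

- The other moves straight to $p_1$. The angles $x=\angle bOp$ and $y=\angle pOp_1$ satisfy $x+y\le\pi$. The right side of (2) is a convex combination of $d$ and $(2\sin\frac x2)^2$. Therefore
$$|bp|\le\max\{\sqrt h,\ 2\sin\tfrac x2\},\qquad|pp_1|\le\max\{\sqrt h,\ 2\sin\tfrac y2\}.$$
If either maximum equals $\sqrt h$, the sum of the two distances is at most $2+\sqrt{0.2}<2\sqrt2$. Otherwise it is at most $4\sin\frac{x+y}4\le2\sqrt2$. So $p_1$ is awake by time $1+2\sqrt2$.

### 4.6 The combined strategy and a tight example

Given an instance, we compute $\rho$ and use the strategy of Section 4.3, 4.4 or 4.5. In every case the makespan is at most $1+2\sqrt2$.

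For the lower bound, take the example of [5], with asleep robots at the four vertices of a square inscribed in the unit circle. A wake-up tree has at most three of them within two edges of the root. So some path from the root has at least three edges. Its first edge has length $1$, and each later edge has length at least $\sqrt2$. The makespan is therefore at least $1+2\sqrt2$, which completes the proof of Theorem 1. $\square$
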